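\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\ES}{$m$-\textsc{Exact-Sparse}}
\newcommand{\Ball}{\mathcal{B}_1(\beta)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{Frank-Wolfe Algorithm for the \ES{} Problem\\ beyond Quasi-Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe algorithm is known to reconstruct $m$-sparse signals exponentially fast in quasi-incoherent dictionaries. For redundant dictionaries, this assumption requires a dimension of order $m^2$. We prove that the unmodified algorithm has the same rate, from the first iteration and down to a prescribed accuracy $\epsilon$, in a dimension nearly linear in $m$. For a random dictionary of $n$ atoms, dimension $O(m\log(en/(m\epsilon)))$ suffices for all $m$-sparse signals at once, when the radius of the $l_1$ ball is at least twice the $l_1$ norm of the coefficients. Every feasible radius is covered at a polylogarithmic cost, and noise is allowed. We also give a deterministic restricted isometry condition, and we show that it is optimal up to logarithmic factors.
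\end{abstract}

\section{Introduction}

A signal $y\in\R^d$ is $m$-sparse in a dictionary $\Phi$ of $n$ atoms if $y=\Phi x^*$ for a vector $x^*$ with at most $m$ nonzero entries. The \ES{} problem asks for $x^*$, given $y$ and $\Phi$. Matching Pursuit (MP) \cite{MZ93} and Orthogonal Matching Pursuit (OMP) attack it by repeatedly picking the atom most correlated with the residual. The Frank-Wolfe algorithm \cite{FW56}, run on an $l_1$ ball of radius $\beta$, uses the same selection rule.

The classical guarantees assume that the dictionary is quasi-incoherent: $m<\frac12(\mu^{-1}+1)$, where $\mu$ is the coherence. They are due to Tropp \cite{T04} for OMP and to Gribonval and Vandergheynst \cite{GV06} for MP. Cherfaoui, Emiya, Ralaivola and Anthoine \cite{CERA18} showed that Frank-Wolfe then picks only atoms of the support, and that it eventually converges exponentially if $\nr{x^*}_1<\beta$. In the full version of their work \cite{CERA19}, the residuals satisfy, beyond some iteration,
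\begin{equation}\label{eq:old}
\nr{r_{k+1}}_2^2\le\Big(1-\frac{\tau^2(1-\mu_1(m-1))}{16m}\Big)\nr{r_k}_2^2,
\qquad \tau=1-\frac{\nr{x^*}_1}{\beta},
\end{equation}
where $\mu_1$ is the Babel function. That paper also allows Tropp's exact recovery condition, and gives a rate from the first iteration for large $\beta$. It leaves open the tightness of the sparsity bound and the case of signals that are not exactly sparse.

Quasi-incoherence is restrictive. If $n\ge2d$, the Welch bound gives $\mu\ge(2d-1)^{-1/2}$, so $d$ must be at least of order $m^2$. General results on Frank-Wolfe do not lift this restriction. Beck and Teboulle \cite{BT04} obtain exponential decay of the residual under Slater's condition, but their rate depends on the global geometry of $\Phi$ and the limit need not be $x^*$. For arbitrary targets, the rate deteriorates with $d$ even in random dictionaries \cite{V22}. The dimension-free rate of Garber \cite{G20} uses away steps and strict complementarity. Among pursuit algorithms, OMP succeeds under a restricted isometry condition \cite{Z11}, but it solves a least squares problem at every step. For MP, Luo, Spindler and Kueck \cite{LSK16} obtain a polynomial rate under sparse eigenvalue conditions, by counting how often atoms are picked again.

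In this paper, we obtain the rate \eqref{eq:old}, up to an absolute constant, with $d$ nearly linear in $m$. In this regime the algorithm can pick wrong atoms. We prove that it picks few distinct ones before reaching accuracy $\epsilon$, however many iterations this takes (Theorem~\ref{th:rec}), and we deduce the rate (Theorem~\ref{th:rate}). The main tool is a regularity estimate for Frank-Wolfe trajectories that degrades only logarithmically as $\beta$ approaches $\nr{x^*}_1$. Unlike quasi-incoherence, our assumptions depend on $\epsilon$, through its logarithm. Theorem~\ref{th:low} shows that a restricted isometry assumption cannot avoid this.

\section{The problem and the algorithm}

\subsection{The \ES{} problem}

Let $\Phi=[\varphi_1,\dots,\varphi_n]\in\R^{d\times n}$ have unit-norm columns, with $n\ge 2m$. We write $\Phi_J$ for the submatrix of the columns indexed by $J$. We observe
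\[
y=\Phi x^*+w,\qquad S=\{i: x^*(i)\ne0\},\qquad |S|\le m .
\]
The \ES{} problem is the case $w=0$. A nonzero $w$ models noise or the tail of a compressible signal. An atom is \emph{wrong} if its index is not in $S$. We consider the relaxation
\[
\min_{x\in\Ball}\tfrac12\nr{y-\Phi x}_2^2,\qquad \Ball=\{x\in\R^n:\nr{x}_1\le\beta\},
\]
and call $\tau=1-\nr{x^*}_1/\beta$ the \emph{margin}. The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

\subsection{The Frank-Wolfe algorithm}

Algorithm~\ref{alg} is the algorithm studied in \cite{CERA18}. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\KwData{$y$, $\Phi$, $\beta>0$.}
$x_0=0$\\
\For{$k=0,1,2,\dots$, as long as $r_k=y-\Phi x_k$ is nonzero}{
$i_k\in\argmax_i|\ps{\varphi_i,r_k}|$\\
$s_k=\sigma_k\beta e_{i_k}$, where $\sigma_k=\sign\ps{\varphi_{i_k},r_k}$\\
$\gamma_k\in\argmin_{\gamma\in[0,1]}\nr{r_k-\gamma\Phi(s_k-x_k)}_2^2$\\
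$x_{k+1}=x_k+\gamma_k(s_k-x_k)$
}
\caption{Frank-Wolfe algorithm}\label{alg}
\end{algorithm}

The analysis uses the residual norm, the largest correlation and the duality gap:
\[
\rho_k=\nr{r_k}_2,\qquad \lambda_k=\nr{\Phi^tr_k}_\infty,\qquad
g_k=\ps{r_k,\Phi(s_k-x_k)}=\max_{s\in\Ball}\ps{r_k,\Phi(s-x_k)} .
\]
Note that $\lambda_k\le\rho_k$ and $0\le g_k\le2\beta\lambda_k$.

\begin{Lemma}\label{lem:step}
At every iteration,
\begin{align}
\rho_k^2-\rho_{k+1}^2&\ge\gamma_kg_k\ge\min\{g_k,\ g_k^2/(4\beta^2)\},\label{eq:dec}\\
g_k&\ge\tau\beta\lambda_k+\ps{r_k,r_k-w}.\label{eq:gap}
\end{align}
\end{Lemma}

\begin{proof}
For \eqref{eq:dec} we may assume $g_k>0$. Let $a=\nr{\Phi(s_k-x_k)}_2\le\nr{s_k-x_k}_1\le2\beta$. Then $\gamma_k=\min\{1,g_k/a^2\}$, and $\rho_k^2-\rho_{k+1}^2=2\gamma_kg_k-\gamma_k^2a^2\ge\gamma_kg_k$. For \eqref{eq:gap}, write $g_k=\beta\lambda_k-\ps{\Phi^tr_k,x^*}+\ps{r_k,\Phi(x^*-x_k)}$ and use $\ps{\Phi^tr_k,x^*}\le\lambda_k\nr{x^*}_1$.
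\end{proof}

\section{Recovery property and convergence rate}

The restricted isometry constant $\delta_s$ is the least $\delta$ such that $\big|\nr{\Phi x}_2^2-\nr{x}_2^2\big|\le\delta\nr{x}_2^2$ whenever $x$ has at most $s$ nonzero entries. It satisfies $\nr{\Phi_J^t\Phi_{J'}}\le\delta_s$ for disjoint sets with $|J|+|J'|\le s$, where $\nr{\cdot}$ is the operator norm \cite[Chapter 6]{FR13}.

We call a dictionary \emph{random} if its atoms are independent and uniformly distributed, either on the unit sphere or on $\{\pm d^{-1/2}\}^d$. We use two standard facts about these models. First,
\begin{equation}\label{eq:subg}
\mathbb{E}\exp\ps{\varphi_i,u}\le\exp\big(\nr{u}_2^2/(2d)\big)\qquad\text{for all }u\in\R^d.
\end{equation}
Second, if $d\ge Cm\log(en/m)$, then $\delta_{2m}\le\frac12$ with probability at least $1-2e^{-cd}$ \cite[Theorem 5.65]{V12}.

Fix an accuracy $\epsilon\in(0,\frac13]$, a lower bound $\tau_0\in[0,1)$ on the margin, and an integer $b\in[1,m]$, which will bound the number of wrong atoms. Put
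\[
\kappa=\max\Big\{\tau_0,\frac{\epsilon}{5\sqrt m}\Big\},\qquad L=\log_2\frac4\kappa\ge2 .
\]
Let $T$ be the first iteration at which the accuracy or the noise level is reached:
\[
T=\inf\Big\{k:\ \rho_k\le\max\big\{\epsilon\nr{y}_2,\ 10\sqrt{m/b}\,\nr{w}_2\big\}\Big\}.
\]
We work under either of the following assumptions, where $C_0$ is a large absolute constant:
\begin{align}
&\delta_{2m}\le\frac{1}{140\log_2(2b)}\sqrt{\frac{b}{mL\log(1/\epsilon)}}\,;\tag{A}\label{A}\\
&\Phi\text{ is random and }\ d\ge C_0\,\frac{m^2}{b}\Big(\log\frac{en}{m}+L^3\log\frac1\epsilon\Big).\tag{B}\label{B}
\end{align}
The main case is $b=m$. Theorem~\ref{th:rec} is the recovery property, and Theorem~\ref{th:rate} is the convergence rate.

\subsection{Recovery property}

\begin{Theorem}\label{th:rec}
The following holds under \eqref{A}, and with probability at least $1-4e^{-cdb/m}$ under \eqref{B}. We have $\delta_{2m}\le\frac12$ and, simultaneously for all $m$-sparse $x^*$, all $w$ and all $\beta$ with $\tau\ge\tau_0$, Algorithm~\ref{alg} picks fewer than $b$ distinct wrong atoms during the iterations $k<T$.
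\end{Theorem}

The idea is that a fixed residual correlates well with only a few wrong atoms. To pick many of them, the residual must keep changing direction. The next lemma shows that it cannot do so without shrinking. It holds in every dictionary. The comparison with the iterate of least correlation, in its last step, comes from Jones's proof of the convergence of projection pursuit \cite{J87}.

\begin{Lemma}\label{lem:reg}
If $g_k\ge\kappa\beta\lambda_k>0$ for $u\le k\le v$, then $\nr{r_u-r_v}_2^2\le27L\,(\rho_u^2-\rho_v^2)$.
\end{Lemma}

\begin{proof}
Write $\Delta_{a,a'}=\rho_a^2-\rho_{a'}^2$. Suppose first that $g_k\ge g_a/2$ for $a\le k<a'$. We have $x_{a'}=x_a+\bar\gamma(\bar s-x_a)$ for some $\bar s\in\Ball$, with $\bar\gamma=1-\prod_{a\le k<a'}(1-\gamma_k)\le\sum_{a\le k<a'}\gamma_k$. By the definition of $g_a$ and by \eqref{eq:dec},
\[
\ps{r_a,r_a-r_{a'}}\le\bar\gamma g_a\le2\sum_{a\le k<a'}\gamma_kg_k\le2\Delta_{a,a'} .
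\]
Therefore
\begin{equation}\label{eq:piece}
\nr{r_a-r_{a'}}_2^2=2\ps{r_a,r_a-r_{a'}}-\Delta_{a,a'}\le3\Delta_{a,a'} .
\end{equation}

Let $k^*$ minimize $\lambda_k$ on $[u,v]$, and let $u'$ be the first index of $[u,v]$ with $g_{u'}\le2\beta\lambda_{k^*}$. Then $u'\le k^*$. Given $v'\in[u',v]$, cut $[u',v']$ into consecutive pieces, starting a new piece whenever the gap falls below half its value at the start of the current piece. All gaps are at least $\kappa\beta\lambda_{k^*}$, so there are at most $1+\log_2(2/\kappa)=L$ pieces. By \eqref{eq:piece} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:forward}
\nr{r_{u'}-r_{v'}}_2^2\le3L\Delta_{u',v}.
\end{equation}

For $u\le k<u'$ we have $|\ps{r_{k^*},r_k-r_{k+1}}|\le2\beta\lambda_{k^*}\gamma_k\le\gamma_kg_k$. Hence
\[
\nr{r_u-r_{k^*}}_2^2=\nr{r_{u'}-r_{k^*}}_2^2+\Delta_{u,u'}-2\ps{r_{k^*},r_u-r_{u'}}
\le3L\Delta_{u',v}+3\Delta_{u,u'}\le3L\Delta_{u,v}.
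\]
We conclude by \eqref{eq:forward} and the triangle inequality along $r_u,r_{k^*},r_{u'},r_v$.
\end{proof}

We now transfer this estimate to the normalized errors $z_k=(x^*-x_k)/\rho_k$.

\begin{Lemma}\label{lem:z}
Assume $\delta_{2m}\le\frac12$ and $\tau\ge\tau_0$. Let $K<T$, and suppose that at most $m$ distinct wrong atoms are picked before iteration $K$. Then, for $k\le K$,
\begin{equation}\label{eq:size}
\nr{z_k}_2\le2,\qquad\nr{z_k}_1\le2.2\sqrt m,\qquad\lambda_k\ge\frac{2\rho_k}{5\sqrt m},\qquad g_k\ge\tau\beta\lambda_k+0.9\rho_k^2 .
\end{equation}
Moreover, for $u\le v\le K$ and $t=\log(\rho_u/\rho_v)$,
\begin{equation}\label{eq:var}
\nr{z_u-z_v}_2\le13\sqrt{Lt},\qquad\nr{z_u-z_v}_1\le13\sqrt m\,t/\kappa .
\end{equation}
\end{Lemma}

\begin{proof}
The vectors $x^*,x_0,\dots,x_K$ are supported in one set of size at most $2m$, and $\nr{w}_2\le\rho_k/10$. Since $\Phi z_k=(r_k-w)/\rho_k$, we get $\nr{z_k}_2\le1.1\sqrt2$ and $\nr{z_k}_1\le2.2\sqrt m$. Next,
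\[
0.9\rho_k^2\le\ps{r_k,r_k-w}=\rho_k\ps{\Phi^tr_k,z_k}\le2.2\sqrt m\,\rho_k\lambda_k .
\]
Together with \eqref{eq:gap}, this proves \eqref{eq:size}.

We claim that $g_k\ge\kappa\beta\lambda_k$. This is clear if $\tau\ge\kappa$. Otherwise $\kappa=\epsilon/(5\sqrt m)$ and $\tau<\frac12$. Then $\beta\le2\nr{x^*}_1=2\rho_0\nr{z_0}_1\le4.4\sqrt m\,\rho_k/\epsilon$, so $\kappa\beta\lambda_k\le0.88\rho_k^2\le g_k$.

Now write
\[
z_u-z_v=\frac{x_v-x_u}{\rho_u}-(1-e^{-t})z_v,
\]
and note that $\rho_u^2-\rho_v^2\le2t\rho_u^2$ and $1-e^{-t}\le\min\{t,\sqrt t\}$. Lemma~\ref{lem:reg} gives $\nr{x_v-x_u}_2^2\le2\nr{r_u-r_v}_2^2\le108Lt\rho_u^2$, and the first bound of \eqref{eq:var} follows. The second bound is additive in $t$, so it suffices to prove it for $v=u+1$. In that case it follows from
\[
\nr{x_{u+1}-x_u}_1\le2\beta\gamma_u\le\frac{2(\rho_u^2-\rho_{u+1}^2)}{\kappa\lambda_u}\le\frac{10\sqrt m\,t\rho_u}{\kappa}.\qedhere
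\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rec}]
The bound $\delta_{2m}\le\frac12$ holds under \eqref{A}, and with probability at least $1-2e^{-cd}$ under \eqref{B}. Assume that it holds, and that some run picks $b$ distinct wrong atoms before iteration $T$. Let $Q=L\log(1/\epsilon)$. Let $p$ be the largest power of two not exceeding $b$, and $q$ the largest power of two not exceeding $\min\{p,Q\}$.

\emph{Step 1: the wrong atoms have a large total correlation.}
Let $a_1,\dots,a_p$ be the indices of the first $p$ distinct wrong atoms, first picked at iterations $t_1<\dots<t_p<T$. Put $\psi_i=\sigma_{t_i}\varphi_{a_i}$. Lemma~\ref{lem:z} applies with $K=t_p$. We have $\sum_i|\ps{\psi_i,w}|\le\sqrt{3p/2}\,\nr{w}_2$ and $\nr{w}_2/\rho_{t_p}\le\sqrt{2p/m}/10$. Hence
\begin{equation}\label{eq:total}
\sum_{i=1}^p\ps{\psi_i,\Phi z_{t_i}}=\sum_{i=1}^p\frac{\lambda_{t_i}-\ps{\psi_i,w}}{\rho_{t_i}}
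\ge\Big(\frac25-\frac{\sqrt3}{10}\Big)\frac{p}{\sqrt m}\ge\frac{p}{5\sqrt m}.
\end{equation}

\emph{Step 2: dyadic decomposition.}
We split this sum as in the proof of the Rademacher--Menshov inequality. For $0\le j\le\log_2(p/q)$, let $\mathcal P_j$ be the partition of $\{1,\dots,p\}$ into $q2^j$ intervals of equal length. For an interval $I$, put
\[
z_I=z_{t_{\min I}},\qquad S_I=S\cup\{a_i:i<\min I\},\qquad W_I=|I|^{-1/2}\,\Phi_{S_I}^t\sum_{i\in I}\psi_i .
\]
Let $D_I=z_I$ for $I\in\mathcal P_0$. For $I\in\mathcal P_j$ with $j\ge1$, let $D_I=z_I-z_{I'}$, where $I'$ is the interval of $\mathcal P_{j-1}$ containing $I$. Then $z_{t_i}=\sum_{I\ni i}D_I$. Each $D_I$ is supported in $S_I$, and we view it as a vector of $\R^{S_I}$. Let $D^j$ and $W^j$ be the concatenations of the $D_I$ and of the $W_I$ over $I\in\mathcal P_j$. Inequality \eqref{eq:total} becomes
\begin{equation}\label{eq:chain}
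\sqrt{p/m}\le5\sum_j(q2^j)^{-1/2}\ps{W^j,D^j}.
\end{equation}
We claim that
\begin{equation}\label{eq:D}
\nr{D^j}_2\le19\sqrt q,\qquad\nr{D^j}_1\le13\sqrt m\,q/\kappa .
\end{equation}
For $j=0$ this follows from \eqref{eq:size}. If a level $j\ge1$ exists, then $q<p$, so $Q<2q$ and $\log(1/\epsilon)<q$. The nonzero $D_I$ of that level are increments of $(z_k)$ over disjoint time intervals, and $\log(\rho_0/\rho_{t_p})\le\log(1/\epsilon)$. So \eqref{eq:var} gives $\nr{D^j}_2^2\le169Q$ and $\nr{D^j}_1\le13\sqrt m\log(1/\epsilon)/\kappa$, which proves \eqref{eq:D}.

\emph{Step 3: conclusion under \eqref{A}.}
The sets $S_I$ and $\{a_i:i\in I\}$ are disjoint. Thus $\nr{W_I}_2\le\delta_{2m}$ and $\nr{W^j}_2\le\delta_{2m}\sqrt{q2^j}$. There are at most $\log_2(2b)$ levels, so \eqref{eq:chain} and \eqref{eq:D} give
\[
\sqrt{b/(2m)}\le95\,\delta_{2m}\sqrt Q\,\log_2(2b).
\]
This contradicts \eqref{A}, because $95\sqrt2<140$.

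\emph{Step 4: conclusion under \eqref{B}.}
Let $j_0=\lceil2L\rceil$ and $M=mq2^{j_0}\ge mq/\kappa^2$. Denote by $\nr{W}_{(M)}$ the $l_2$ norm of the $M$ entries of $W$ of largest modulus, or of all entries if there are fewer. The other entries have modulus at most $\nr{W}_{(M)}/\sqrt M$. By \eqref{eq:D},
\[
\ps{W^j,D^j}\le\nr{W^j}_{(M)}\big(\nr{D^j}_2+\nr{D^j}_1/\sqrt M\big)\le32\sqrt q\,\nr{W^j}_{(M)},
\]
and therefore
\begin{equation}\label{eq:chain2}
\sqrt{b/(2m)}\le160\sum_j2^{-j/2}\nr{W^j}_{(M)} .
\end{equation}
The vector $W^j$ depends on the run only through its \emph{pattern}: the set $S$, the set of the $p$ wrong atoms, and, for each of these atoms, a sign and an interval of $\mathcal P_j$. There are at most $(en/m)^{2m}(q2^{j+1})^m$ patterns. We bound $W^j$ for all of them at once.

Fix a pattern, without conditioning on any event. Let $\widetilde W^j$ be obtained from $W^j$ by replacing $W_I$ by zero whenever $\nr{\Phi_{S_I}}^2>2$. Fix a unit vector $U=(U_I)_{I\in\mathcal P_j}$. Reveal the atoms of $S$, and then those of the successive intervals. When we reach $I$, the matrix $\Phi_{S_I}$ is known, and the atoms of $I$ are independent of the past. By \eqref{eq:subg}, for every real $\alpha$,
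\[
\mathbb E\big[\exp(\alpha\ps{\widetilde W_I,U_I})\mid\text{past}\big]\le\exp(\alpha^2\nr{U_I}_2^2/d).
\]
Thus $\mathbb E\exp(\alpha\ps{\widetilde W^j,U})\le\exp(\alpha^2/d)$, and $\mathbb P(\ps{\widetilde W^j,U}>a)\le e^{-da^2/4}$ for $a>0$.

The vector $\widetilde W^j$ has at most $2mq2^j$ entries. If $j\le j_0$, take a $\frac12$-net of the whole unit sphere, of size at most $5^{2mq2^j}$. If $j>j_0$, take the union of $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension at most $M$, of size at most $(10e\,2^{j-j_0})^M$. In both cases $\nr{\widetilde W^j}_{(M)}\le2\max_U\ps{\widetilde W^j,U}$, where $U$ ranges over a fixed set of at most $\exp(Cmq\nu_j)$ unit vectors and
\[
\nu_j=2^{\min\{j,j_0\}}\big(1+\max\{j-j_0,0\}\big)\ge1+j .
\]
Let $t>0$. Take a union bound over patterns and net points, allowing failure probability $e^{-t-j}$ at level $j$. With probability at least $1-2e^{-t}$, all levels and all patterns satisfy
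\[
\nr{\widetilde W^j}_{(M)}\le C\sqrt{\big(m\log(en/m)+mq\nu_j+t\big)/d}\,.
\]
When $\delta_{2m}\le\frac12$ we have $\widetilde W^j=W^j$. Since $\sum_j2^{-j/2}\sqrt{\nu_j}\le CL$ and $q\le Q$, inequality \eqref{eq:chain2} then yields
\[
\frac bm\le\frac Cd\Big(m\log\frac{en}m+mL^3\log\frac1\epsilon+t\Big).
\]
For $t=cdb/m$ with $c$ small, this contradicts \eqref{B} when $C_0$ is large. The two events we used do not depend on $x^*$, $w$, $\beta$ or the way ties are broken.
\end{proof}

\subsection{Convergence rate}

\begin{Theorem}\label{th:rate}
The following holds under \eqref{A}, and with probability at least $1-4e^{-cdb/m}$ under \eqref{B}. For all $m$-sparse $x^*$, all $w$ and all $\beta>\nr{x^*}_1$ with $\tau\ge\tau_0$, Algorithm~\ref{alg} satisfies
\[
\nr{r_{k+1}}_2^2\le\Big(1-\frac{\tau^2}{25m}\Big)\nr{r_k}_2^2\qquad\text{for all }0\le k<T .
\]
In particular $T\le\lceil50m\tau^{-2}\log(1/\epsilon)\rceil$. For every $k\le T$, the iterate $x_k$ has fewer than $m+b$ nonzero entries, and
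\[
\nr{x_k-x^*}_2\le\sqrt2\,\big(\nr{r_k}_2+\nr{w}_2\big).
\]
\end{Theorem}

\begin{proof}
By Theorem~\ref{th:rec}, Lemma~\ref{lem:z} applies to every $k<T$. From \eqref{eq:dec} and \eqref{eq:size},
\[
\rho_k^2-\rho_{k+1}^2\ge\min\{0.9\rho_k^2,\ \tau^2\lambda_k^2/4\}\ge\frac{\tau^2\rho_k^2}{25m}.
\]
Thus $\rho_k\le e^{-k\tau^2/(50m)}\nr{y}_2$ for $k\le T$, which bounds $T$. For $k\le T$, the vectors $x_k$ and $x^*$ are supported in one set of size less than $m+b\le2m$. The last claim follows from $\Phi(x^*-x_k)=r_k-w$ and $\delta_{2m}\le\frac12$.
\end{proof}

For $b=m$, the choices $\tau_0=\frac12$ and $\tau_0=0$ show that \eqref{B} holds as soon as
\begin{align*}
d&\ge Cm\log\frac{en}{m\epsilon}&&\text{(all radii }\beta\ge2\nr{x^*}_1),\\
d&\ge Cm\Big(\log\frac{en}m+\log^4\frac m\epsilon\Big)&&\text{(all radii }\beta\ge\nr{x^*}_1).
\end{align*}
When $\epsilon$ is a fixed power of $m/n$, the first bound is $O(m\log(en/m))$. This is the order that the restricted isometry property itself requires \cite[Chapter 10]{FR13}. At $\beta=\nr{x^*}_1$, where Theorem~\ref{th:rate} gives no rate, Theorem~\ref{th:rec} still bounds the number of wrong atoms.

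Theorem~\ref{th:rate} also leads to an exact solution. If $w=0$ and $\sqrt2\,\epsilon\nr{y}_2<\min_{i\in S}|x^*(i)|$, then the support of $x_T$ contains $S$ and has fewer than $2m$ elements. One least squares fit on this support returns $x^*$.

For quasi-incoherent dictionaries no accuracy needs to be fixed, and Lemma~\ref{lem:step} sharpens \eqref{eq:old} directly. Recall that $\mu_1(s)=\max_{|J|=s}\max_{i\notin J}\sum_{j\in J}|\ps{\varphi_i,\varphi_j}|$ and $\mu=\mu_1(1)$. The argument is essentially that of \cite{BT04}, applied on the support.

\begin{Proposition}\label{prop:all}
Let $w=0$ and $\tau>0$. Suppose that $m<\frac12(\mu^{-1}+1)$ and set $\eta=\mu_1(m-1)$, or suppose that $\delta_{m+1}<1/(1+\sqrt m)$ and set $\eta=\delta_{m+1}$. Then no wrong atom is ever picked, and
\[
\nr{r_{k+1}}_2^2\le\Big(1-\frac{\tau^2(1-\eta)}{4m}\Big)\nr{r_k}_2^2\qquad\text{at every iteration }k\ge0 .
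\]
\end{Proposition}

\begin{proof}
Suppose that $h=x^*-x_k$ is nonzero and supported in $S$. Then $\rho_k^2\ge(1-\eta)\nr{h}_2^2$, by Gershgorin's theorem in the first case. Also $\rho_k^2\le\nr{\Phi_S^tr_k}_\infty\sqrt m\,\nr{h}_2$. Hence
\[
\nr{\Phi_S^tr_k}_\infty\ge\sqrt{(1-\eta)/m}\;\rho_k\ge(1-\eta)\nr{h}_2/\sqrt m .
\]
A wrong atom has correlation at most $\mu\sqrt m\,\nr{h}_2$ in the first case, where $\eta\le(m-1)\mu$, and at most $\eta\nr{h}_2$ in the second. Both are strictly smaller, so $i_k\in S$, and by induction this holds for all $k$. The rate follows from Lemma~\ref{lem:step}.
\end{proof}

\subsection{Sharpness of the assumptions}

The coherence threshold itself cannot be raised, which is why a different kind of assumption is needed. The example below is in the spirit of the one given for OMP in \cite{TZ11}.

\begin{Proposition}
Let $m,K\ge2$ and $0<\mu<1$, with $m>\frac12(\mu^{-1}+1)$. There are a dictionary of coherence $\mu$ and a nonzero $m$-sparse signal $y$ such that, for every $\beta$ and every $k\le K$,
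\[
\nr{r_k}_2^2\ge\frac{1-\mu}{1-\mu+k\mu}\nr{y}_2^2 .
\]
\end{Proposition}

\begin{proof}
Let $e_0,\dots,e_K$ be orthonormal. In their orthogonal complement, let $u_1,\dots,u_m$ be the unit vertices of a regular simplex centered at $0$. Put $\alpha=(2m-1)^{-1/2}<\sqrt\mu$. Take the atoms $\alpha e_0+\sqrt{1-\alpha^2}\,u_i$, whose mutual inner products are $-\alpha^2$, and the atoms $\sqrt\mu\,e_0+\sqrt{1-\mu}\,e_j$ for $1\le j\le K$. The coherence is $\mu$, and $y=e_0$ is a combination of the $m$ atoms of the first family.

Suppose that only atoms of the second family are picked before iteration $k<K$. Then $r_k$ is a nonzero vector in the span of the dictionary, so $\lambda_k>0$. An unused atom of the second family shows that $\lambda_k\ge\sqrt\mu\,|\ps{e_0,r_k}|$. The first family has correlation $\alpha|\ps{e_0,r_k}|<\lambda_k$, so it is not picked. The stated bound is the squared distance from $e_0$ to the span of $k$ atoms of the second family.
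\end{proof}

We turn to \eqref{A}. The next theorem shows that its dependence on $\epsilon$ is necessary, even for nearly orthonormal bases.

\begin{Theorem}\label{th:low}
Let $0<\delta\le\frac12$, $m\ge C\delta^{-2}$ and $K\ge1$. There are a square dictionary with $\nr{\Phi^t\Phi-I}\le\delta$ and a nonzero $m$-sparse signal $y$ such that, for all sufficiently large $\beta$, every run of Algorithm~\ref{alg} satisfies
\[
\nr{r_k}_2\ge\tfrac12\,(2+k/m)^{-C\delta^{-2}\log(1/\delta)}\,\nr{y}_2\qquad\text{for all }k\le K .
\]
\end{Theorem}

\begin{proof}
As in other lower bounds for greedy algorithms (see \cite{KS23}), we prescribe a trajectory and build the dictionary around it. We first treat MP, the limit of Algorithm~\ref{alg} as $\beta\to\infty$. With $G=\Phi^t\Phi$ and $h=x^*-x_k$, a step of MP picks an index $i$ maximizing $|(Gh)(i)|$ and subtracts $(Gh)(i)$ from $h(i)$. We construct a cell of atoms whose error is transferred by MP to two copies of the cell.

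Let $N$ be the least power of two exceeding both $81\delta^{-2}$ and a large absolute constant. Put $P=N/2$ and $\theta=N^{-3}$. The constants in $O(\cdot)$ are absolute.

\emph{Step 1: the cell.}
A cell has $4N$ indices: three sets $A_1,A_2,A_3$ of size $N$, with union $A$, and $N$ indices $o_1,\dots,o_N$. Let $v_1,\dots,v_P\in\{\pm1\}^N$ be distinct rows of a Hadamard matrix. On $\R^A$ define
\[
\pi_p=\begin{pmatrix}8v_p\\4v_p\\2v_p\end{pmatrix},\qquad
H=\begin{pmatrix}I&0&\frac{54}NI\\0&I&\frac{18}NI\\\frac{54}NI&\frac{18}NI&I\end{pmatrix}.
\]
Then $\pi_p^tH\pi_{p'}$ is $\Lambda=84N+2016$ if $p=p'$, and zero otherwise. Let $\Gamma$ be the symmetric matrix with unit diagonal whose other nonzero entries are given by
\[
\Gamma_{A,A}=H,\qquad\Gamma_{A,o_p}=-\theta H\pi_p,\quad\Gamma_{o_p,o_{p+1}}=\theta\Lambda\quad(p\le P),\qquad\Gamma_{o_{P+1},o_{P+2}}=\theta^3 .
\]
Define the vector $\xi$ by $\xi_A=\sum_{p\le P}\theta^p\pi_p$, by $\xi(o_p)=\theta^{p-1}$ for $p\le P+2$, and by zero elsewhere.

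The matrix $\Gamma$ restricts to the identity on each $A_i$, on the $o_p$ with $p$ even, and on the $o_p$ with $p$ odd. So we can partition the cell into blocks $B_1,\dots,B_P$ of size $8$, with $\Gamma_{B_p,B_p}=I$. For $i\in B_p$, put
\[
\zeta(i)=\sum_{j\in B_1\cup\dots\cup B_p}\Gamma_{ij}\,\xi(j).
\]
Then $\nr{\zeta}_\infty=O(1)$ and $2\ps{\zeta,\xi}=\nr{\xi}_2^2+\xi^t\Gamma\xi=2+O(1/N)$. Set $\omega=\theta^{P+2}/\sqrt{2\ps{\zeta,\xi}}$.

\emph{Step 2: the dictionary.}
Take $\lfloor m/(4N)\rfloor\ge m/(8N)$ complete binary trees of depth $\lceil\log_2(1+K/m)\rceil$, and put a cell at each node. Inside a cell, $G$ equals $\Gamma$. Between a cell $u$ and its children $u+$ and $u-$, define, for $i\in B_p$,
\[
G_{(u\pm,i),(u,A_1)}=G_{(u\pm,i),(u,A_2)}=\pm\frac3{4N}v_p^t,\qquad G_{(u\pm,i),(u,o_{P+1})}=-\omega\theta^{-P}\zeta(i).
\]
Complete $G$ by symmetry and by zeros. Write $G=I+F+F^t+R$, where $F$ consists of the entries $\pm\frac3{4N}$ just defined, with rows in the children. The absolute row sums of the symmetric matrix $R$ are $O(1/N)$. Distinct parents use disjoint rows and disjoint columns of $F$, and the $v_p$ are orthogonal, so $\nr{F}=\frac3{4N}\sqrt{16}\sqrt{2N}=3\sqrt{2/N}$. Hence $\nr{G-I}\le9/\sqrt N\le\delta$. We take $\Phi=G^{1/2}$, and let $x^*$ equal $\xi$ in every root cell and zero elsewhere.

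\emph{Step 3: the trajectory.}
Suppose that $h=\xi$ in every cell of some depth $t$ other than the last, and $h=0$ elsewhere. We show that MP reaches the state where $h=\omega\xi$ in every cell of depth $t+1$, and $h=0$ elsewhere. Call this round $t$.

The round is a sequence of \emph{sweeps}. A sweep picks once each index of a set $J$, in some order, and so subtracts from $h$ a vector supported in $J$. For each $p=1,\dots,P$ in turn there are seven sweeps:
\[
\begin{array}{c|ccccccc}
J&o_p&B_p&A_1&B_p&A_2&B_p&A_3\\\hline
\theta^{-p}\times\text{subtracted vector}&\theta^{-1}&\pm9-\omega\theta^{-p}\xi&8v_p&\mp6&4v_p&\mp3&2v_p\\
\theta^{-p}\times\text{level}&\theta^{-1}&9&8&6&4&3&2
\end{array}
\]
Here $o_p$ and $A_i$ are taken in all cells $u$ of depth $t$, and $B_p$ in all their children $u\pm$. Two final sweeps, on $o_{P+1}$ and then on $o_{P+2}$, subtract $\theta^P$ and $\theta^{P+1}$, which are also their levels. Every one of these sets satisfies $G_{J,J}=I$, and the final state is the announced one.

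\emph{Claim 1: after each sweep, $Gh$ vanishes on $J$.}
\begin{itemize}
\item At $o_p$ with $p\le P$, the value is $-\theta\,\theta^p\Lambda+\theta\Lambda\,\theta^p=0$.
\item After the three sweeps of $B_p$, the child $u\pm$ holds $\omega\xi$ on $B_1\cup\dots\cup B_p$, plus $\mp a\theta^p$ on $B_p$, with $a=9,3,0$ respectively. At $i\in B_p$, the child contributes $\omega\zeta(i)\mp a\theta^p$. The index $o_{P+1}$ of the parent contributes $-\omega\zeta(i)$. The sets $A_1,A_2$ of the parent contribute $\pm\frac34a'\theta^p$, with $a'=12,4,0$. The sum is zero.
\item On $A$, each term $\theta^{p'}H\pi_{p'}$ with $p'>p$ is cancelled by $o_{p'}$, and the parts $\omega\xi$ of the two children cancel each other. What remains on $A_1$ after its sweep is $(2\cdot\frac{54}N-16\cdot9\cdot\frac3{4N})\theta^pv_p=0$. On $A_2$ it is $(2\cdot\frac{18}N-16\cdot3\cdot\frac3{4N})\theta^pv_p=0$. On $A_3$ nothing remains.
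\item At $o_{P+1}$ the value is $\theta^3\theta^{P+1}-2\omega^2\theta^{-P}\ps{\zeta,\xi}=0$. At $o_{P+2}$ every term is zero.
\end{itemize}
Since $G_{J,J}=I$, it follows that during a sweep $Gh$ equals the subtracted vector on the indices of $J$ not yet picked, and is zero on those already picked. If $\ell$ is the level of the sweep, the former values have modulus $(1+O(1/N))\ell$.

\emph{Claim 2: throughout a sweep, in any order, $|Gh|\le(\frac89+O(1/N))\ell$ outside $J$.}
We have $\nr{h}_\infty=O(\ell)$, so $Rh=O(\ell/N)$ entrywise. In a cell $u$, we have $|F^th|\le\frac3{4N}\nr{h_{u+}-h_{u-}}_1$. On the block $B_{p'}$ of $u\pm$, we have $Fh=\pm\frac3{4N}\ps{v_{p'},h_{u,A_1}+h_{u,A_2}}$.

At depth $t$, the parents are zero and the two children of a cell differ on at most $8$ indices. So $Gh=h+O(\ell/N)$ there, and the bound is read from the table.

At the other depths, $Gh=O(\ell/N)$ outside $J$ when the sweep starts. At depth $t-1$, this is because sibling cells of depth $t$ are then equal. At depth $t+2$, it is because each parent has at most $8$ entries that are not $O(\omega)$, and $\omega\le\theta\ell$. At depth $t+1$, both $h$ and $Fh$ are $O(\theta\ell)$ outside $J$, except on $B_p$ before a sweep of some $A_i$, where $Gh=0$ by Claim 1. At all remaining depths $Gh=0$.

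It remains to bound the change of these values during the sweep. In a sweep of $o_p$ or $B_p$, an index outside $J$ interacts with at most $16$ indices of $J$, through entries of size $O(1/N)$. So the change is $O(\ell/N)$. In a sweep of $A_i$, each cell of depth $t$ changes on at most $N$ indices, by $\ell$ on each. Two siblings also differ on at most $N$ indices, by $\ell$ on each. So the change is at most $\frac34\ell+O(\ell/N)$. This proves Claim 2.

For large $N$, the two claims force MP to perform exactly these sweeps, however ties are broken.

\emph{Step 4: the rate.}
By homogeneity and induction, round $t$ starts with $h=\omega^t\xi$ in every cell of depth $t$. The residual norm is then $2^{t/2}\omega^t\nr{y}_2$. Round $t$ takes at least $\frac m{8N}2^t\cdot3NP\ge m2^t$ steps, so the first $t$ rounds take at least $m(2^t-1)$ steps. Given $k\le K$, take $t=\lceil\log_2(1+k/m)\rceil$. The residual norm is nonincreasing and $\log(1/\omega)=O(N\log N)$, so every run of MP satisfies
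\[
\nr{r_k}_2\ge\omega^t\nr{y}_2\ge(2+k/m)^{-C\delta^{-2}\log(1/\delta)}\nr{y}_2 .
\]

Finally, suppose that runs of Algorithm~\ref{alg} violate the theorem along a sequence $\beta\to\infty$. Pass to a subsequence on which the offending $k$, and the indices and signs chosen before it, are fixed. With $d_j=\sigma_je_{i_j}-x_j/\beta$, the update reads
\[
x_{j+1}=x_j+\min\Big\{\beta,\frac{\ps{r_j,\Phi d_j}}{\nr{\Phi d_j}_2^2}\Big\}\,d_j .
\]
By induction on $j$, the iterates converge to those of a run of MP. This contradicts the previous bound.
\end{proof}

Take $b=m$ and $\tau_0=\frac12$. When $\delta_{2m}\le\delta$, Theorem~\ref{th:rate} gives accuracy $\epsilon$ in $O(m\log(1/\epsilon))$ iterations as long as $\log(1/\epsilon)\le c\,\delta^{-2}/\log^2(2m)$. By Theorem~\ref{th:low}, this conclusion can fail once $\log(1/\epsilon)\ge C\delta^{-2}\log^2(1/\delta)$, provided $\delta\ge C/\sqrt m$. For $\delta<1/(1+\sqrt m)$, Proposition~\ref{prop:all} gives it for every $\epsilon$. So the threshold $1/\sqrt m$ is optimal up to a constant, and above it \eqref{A} is optimal up to factors logarithmic in $m$. We do not know whether these factors can be removed, nor whether the term $L^3\log(1/\epsilon)$ in \eqref{B} can be reduced.

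\begin{thebibliography}{99}
\small

\bibitem{BT04} A.~Beck and M.~Teboulle. A conditional gradient method with linear rate of convergence for solving convex linear systems. \emph{Mathematical Methods of Operations Research}, 59:235--247, 2004.

\bibitem{CERA18} F.~Cherfaoui, V.~Emiya, L.~Ralaivola and S.~Anthoine. Frank-Wolfe algorithm for the exact sparse problem. \emph{iTWIST}, 2018. arXiv:1812.07201.

\bibitem{CERA19} F.~Cherfaoui, V.~Emiya, L.~Ralaivola and S.~Anthoine. Recovery and convergence rate of the Frank-Wolfe algorithm for the m-EXACT-SPARSE problem. arXiv:1905.10443, 2019.

\bibitem{FR13} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{FW56} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{G20} D.~Garber. Revisiting Frank-Wolfe for polytopes: strict complementarity and sparsity. arXiv:2006.00558, 2020.

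\bibitem{GV06} R.~Gribonval and P.~Vandergheynst. On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. \emph{IEEE Transactions on Information Theory}, 52(1):255--261, 2006.

\bibitem{J87} L.~K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. \emph{Annals of Statistics}, 15(2):880--882, 1987.

\bibitem{KS23} J.~M. Klusowski and J.~W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

\bibitem{LSK16} Y.~Luo, M.~Spindler and J.~Kueck. High-dimensional $L_2$-boosting: rate of convergence. arXiv:1602.08927.

\bibitem{MZ93} S.~Mallat and Z.~Zhang. Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing}, 41(12):3397--3415, 1993.

\bibitem{TZ11} V.~N. Temlyakov and P.~Zheltov. On performance of greedy algorithms. \emph{Journal of Approximation Theory}, 163(9):1134--1145, 2011.

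\bibitem{T04} J.~A. Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Transactions on Information Theory}, 50(10):2231--2242, 2004.

\bibitem{V12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

\bibitem{V22} S.~Vijaykumar. Frank Wolfe meets metric entropy. arXiv:2205.08634, 2022.

\bibitem{Z11} T.~Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Transactions on Information Theory}, 57(9):6215--6221, 2011.

\end{thebibliography}
\end{document}
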